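# Infeasible level bundle methods for nonsmooth pseudoconvex multi-objective optimization: deterministic oracle complexity in arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the evaluations of individual functions that a deterministic method needs to minimize, within $\varepsilon$, the improvement function of a problem with $N$ objectives and constraints. The functions are $f^\circ$-pseudoconvex and 1-Lipschitz for an arbitrary norm, and the domain lies in the unit ball. We give an infeasible level bundle method that uses at most $C\beta N/\varepsilon+(C\kappa_q/\varepsilon)^q$ evaluations, where $\beta$ is the unconditional martingale difference (UMD) constant of the norm and $\kappa_q$ is its martingale cotype $q$ constant. For $\ell_r$ and Schatten norms with $1<r<\infty$ this is $O(N/\varepsilon+\varepsilon^{-\max\{2,r\}})$, which is optimal in high dimension. We then identify the quantity that governs the dependence on $N$. On the $\ell_r$-sums of any finite-dimensional normed space $E$, with the number of summands unrestricted, the optimal number of evaluations per function is, as $N\to\infty$ and then $\varepsilon\to0$, within absolute constant factors of $\beta_r^+(E)/\varepsilon$. Here $\beta_r^+$ is the randomized UMD constant. In particular, uniform convexity alone does not give the rate $N/\varepsilon$. All bounds concern oracle calls, not arithmetic operations.

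**Keywords** Multi-objective optimization · Bundle method · Nonsmooth optimization · Oracle complexity · UMD space

**Mathematics Subject Classification** 90C29 · 90C60 · 90C26 · 46B09

## 1 Introduction

Consider the nonsmooth multi-objective problem

$$
\text{(MOP)}\qquad \min\ (f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad c_j(x)\le0,\ j=1,\dots,m,\quad x\in X .
$$

Here $X$ is a closed convex subset of the unit ball of a normed space $Y=(\mathbb R^n,\|\cdot\|)$, and the $N=p+m$ functions are $f^\circ$-pseudoconvex and 1-Lipschitz.

Bundle methods treat (MOP) through the improvement function

$$
H_x(y)=\max\{f_i(y)-f_i(x),\ c_j(y)\mid i\le p,\ j\le m\}.
$$

Mäkelä, Karmitsa and Wilppu [12] use it from a feasible start, and Pang, Meng and Yang [14] from an arbitrary one. In [14] each objective has its own bundle and the constraints are merged into their maximum. Every trial point therefore costs one *pass*, that is, $N$ evaluations of individual functions. We ask how many passes a deterministic method really needs, and which property of the norm decides the answer.

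For a single convex function on an $\ell_r$ ball of high dimension, $1<r<\infty$, the complexity is of order $\varepsilon^{-\max\{2,r\}}$ [13]. The Euclidean rate extends to quasiconvex functions [10]. For general norms, the rate of mirror descent is governed by uniform convexity, or equivalently by martingale cotype [15, 20]. When these methods are applied to $H_x$, their cost is multiplied by $N$. We know of no better published dimension-free deterministic bound for a maximum of nonsmooth functions given by values and subgradients.

More is known in other models. For convex functions and the Euclidean norm, randomized methods have complexity $N\varepsilon^{-2/3}+\varepsilon^{-2}$ up to logarithms [1, 5]; see [8] for recent work on sampling. For Euclidean averages of $N$ convex functions with proximal oracles, Woodworth and Srebro [21] proved that the deterministic complexity is of order $N/\varepsilon$. For explicitly given bilinear problems, Sherman [19] showed that a rate $1/\varepsilon$ can survive, up to logarithms, in $\ell_\infty$ geometry.

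We show that the number of passes is governed by the unconditionality of martingale differences. The constants below are defined in Section 2, and $C$ always denotes an absolute constant.

- (i) For every norm and every $N$, at most $C\beta(Y)N/\varepsilon+(C\kappa_q(Y)/\varepsilon)^q$ evaluations minimize $H_x$ within $\varepsilon$ (Theorem 3.1). This is optimal for $\ell_r$ and Schatten norms with $1<r<\infty$ in high dimension. For the $\ell_1$ and nuclear norms it replaces $O(N\varepsilon^{-2}\log n)$ by $O((N/\varepsilon+\varepsilon^{-2})\log n)$.
- (ii) Let $E$ be any finite-dimensional normed space and $1<r<\infty$. On the spaces $\ell_r^n(E)$ with $n$ unrestricted, the optimal number of passes for small $\varepsilon$ and large $N$ is $\beta_r^+(E)/\varepsilon$, up to absolute constant factors (Theorem 4.2).
- (iii) Consequently, no bound $AN/\varepsilon+g(\varepsilon)$ holds for all norms with $A$ and $g$ depending only on the martingale cotype data (Example 3). Thus (i) cannot be obtained from a uniformly convex mirror map alone.

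With an additional factor $O(\log(2/\varepsilon))$, result (i) gives an $\varepsilon$-feasible, $\varepsilon$-weakly Pareto point of a feasible (MOP) from any starting point in $X$. Our trial points solve convex subproblems that need no oracle calls, but we do not claim that these subproblems can be solved efficiently.

The main observation is the following. If a function is tested only occasionally, the average of the points where it was tested differs from the average of all trial points by a weighted sum of the steps. If the trial points formed a martingale, this sum would be a martingale transform. A minimax argument lets us choose them so that they obey martingale inequalities deterministically.

Passing between martingale inequalities and deterministic strategies goes back to Burkholder [4] and is developed in [3, 17]. Foster, Rakhlin and Sridharan [6] used it to connect UMD spaces with adaptive regret bounds. Our lower bound takes from [21] the idea of rounds in which only half of the functions are queried.

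Section 2 collects definitions and known facts. Section 3 presents two methods and their complexity. Section 4 contains the lower bound and examples, and Section 5 concludes.

## 2 Preliminaries

We write $h^\circ$ and $\partial h$ for the Clarke directional derivative and subdifferential, and $\|\cdot\|_*$ for the dual norm. All normed spaces are real and nonzero.

**Definition 2.1** [12] A locally Lipschitz function $h:\mathbb R^n\to\mathbb R$ is *$f^\circ$-pseudoconvex* if $h(y)<h(x)$ implies $h^\circ(x;y-x)<0$.

Convex functions have this property. We write the improvement function as $H=\max_{i\le N}h_i$.

**Assumption 2.1** The set $X$ is nonempty, closed, convex and contained in the unit ball of $Y$. Each $h_i$ is $f^\circ$-pseudoconvex and 1-Lipschitz on $Y$.

**Definition 2.2** A *call* $(i,x)$, with $x\in X$, returns $h_i(x)$ and an element of $\partial h_i(x)$. For $0<\varepsilon\le1$, let $\mathrm{Comp}(Y;N,\varepsilon)$ be the least number of calls with which a deterministic method, knowing $Y$ and $X$, finds $\bar x\in X$ with $H(\bar x)\le\min_XH+\varepsilon$ for all data satisfying Assumption 2.1.

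The next lemma is classical; compare [10, 16].

**Lemma 2.1** *Let $h$ be $f^\circ$-pseudoconvex and 1-Lipschitz, and let $\xi\in\partial h(v)$. Put $g=\xi/\|\xi\|_*$, or $g=0$ if $\xi=0$. Then $h(y)<h(v)$ implies $\langle g,v-y\rangle\ge h(v)-h(y)$. Moreover, $h$ is quasiconvex.*

*Proof* If $h(y')<h(v)$, then $\langle\xi,y'-v\rangle\le h^\circ(v;y'-v)<0$. So $v$ is not a convex combination of such points $y'$, which gives quasiconvexity. If $h(y)<h(v)$, then $\xi\ne0$, and there is a unit vector $e$ with $\langle g,e\rangle=1$. Take $y'=y+se$ and let $s$ increase to $h(v)-h(y)$. □

All martingales below live on finite probability spaces. For a martingale $w_1,\dots,w_T$ put $d_1=w_1$ and $d_t=w_t-w_{t-1}$. The symbols $\chi_t$ denote independent uniform random signs, independent of everything else.

**Definition 2.3** Let $1<r<\infty$ and $2\le q<\infty$. The numbers $\beta(Y)$, $\beta_r^+(Y)$ and $\kappa_q(Y)$ are the least constants such that

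$$
\mathbb E\Big\|\sum_t a_td_t\Big\|^2\le\beta^2\,\mathbb E\|w_T\|^2,\qquad
\mathbb E\Big\|\sum_t\chi_td_t\Big\|^r\le(\beta_r^+)^r\,\mathbb E\|w_T\|^r,\qquad
\sum_t\mathbb E\|d_t\|^q\le\kappa_q^q\,\mathbb E\|w_T\|^q
$$

for all $Y$-valued martingales and all predictable $a_t\in[-1,1]$.

These are the UMD constant [9], Garling's randomized UMD constant [7], and the martingale cotype constant [15]. They are at least 1, and they are finite in finite dimension. Replacing the norm by a $K$-equivalent one changes them by a factor of at most $K$.

Let $S_r^n$ be the space of $n\times n$ matrices with the Schatten $r$-norm, and let $r^*=\max\{r,r/(r-1)\}$.

**Theorem 2.1** *Let $1<r<\infty$.*

- (i) [2, 4, 9, 15, 18] *If $Y=\ell_r^n$ or $Y=S_r^n$, then $\beta(Y)\le Cr^*$. Moreover, $\kappa_2(Y)\le C(r-1)^{-1/2}$ for $r\le2$, and $\kappa_r(Y)\le C$ for $r\ge2$.*
- (ii) [4] *Real martingales satisfy $\|(\sum_td_t^2)^{1/2}\|_{L^r}\le(r^*-1)\|w_T\|_{L^r}$. The constant is best possible for $r\le2$.*

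## 3 Infeasible multi-objective level bundle methods

Fix $q$, and let $\beta$ and $\kappa$ be $\beta(Y)$ and $\kappa_q(Y)$, or upper bounds for them. Both methods perform a *level test* with level $\theta$ and accuracy $\varepsilon$. This means that they either return $\bar x\in X$ with $H(\bar x)\le\theta+\varepsilon$, or correctly report that $\min_XH>\theta$.

The bundle is a closed convex set $D$, initially $X$. Let $\delta>0$ be a tolerance. A *null step* occurs at a trial point $v$ when a call gives $h_i(v)>\theta+\delta$. We then take $g$ from Lemma 2.1 and set

$$
D\leftarrow\{y\in D\mid\langle g,v-y\rangle\ge\delta\}.\tag{3.1}
$$

By Lemma 2.1, $D$ always contains $\{y\in X\mid H(y)\le\theta\}$. So $D=\emptyset$ proves that $\min_XH>\theta$. Every point that remains after (3.1) is at distance at least $\delta$ from $v$.

We now describe the choice of trial points. Fix a horizon $T$ and a set $\Sigma$ of labels. For each $\sigma\in\Sigma^T$, let $\mathcal L(\sigma;\cdot):X^T\to\mathbb R$ be a continuous convex loss. A *scenario from time $t$ in $D$* is an adapted process $(\tilde\sigma_s,w_s)_{s=t}^T$ on a finite filtered probability space, where $\tilde\sigma_s\in\Sigma$ and $w$ is a $D$-valued martingale. Its first $\sigma$-algebra need not be trivial.

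At time $t$ we receive a label $\sigma_t$ and a nonempty closed convex set $D_t\subseteq D_{t-1}$, where $D_0=X$. Both may depend on the earlier trial points. We choose

$$
v_t\in\arg\min_{v\in D_t}\Phi_t(v),\qquad
\Phi_t(v)=\sup\ \mathbb E\,\mathcal L(\sigma_1,\dots,\sigma_t,\tilde\sigma_{t+1},\dots,\tilde\sigma_T;\ v_1,\dots,v_{t-1},v,w_{t+1},\dots,w_T).\tag{3.2}
$$

The supremum is over all scenarios from time $t+1$ in $D_t$; for $t=T$ the scenario is empty. The function $\Phi_t$ is convex and lower semicontinuous, so the minimum is attained. Ties are broken by any fixed rule.

**Lemma 3.1** *Suppose that $\mathbb E\mathcal L\le A$ for every scenario from time 1 in $X$. Then $\Phi_t(v_t)\le A$ for all $t$. In particular, for every choice of the later labels,*

$$
\mathcal L(\sigma;v_1,\dots,v_{t-1},v_t,v_t,\dots,v_t)\le A.\tag{3.3}
$$

*Proof* Let $t$ be the first index with $\min_{D_t}\Phi_t>A$. By compactness there are finitely many scenarios whose expected losses $\varphi_1(v),\dots,\varphi_l(v)$ satisfy $\max_j\varphi_j>A$ on $D_t$. These functions are continuous and convex. By the minimax theorem, some convex combination $\varphi=\sum_j\mu_j\varphi_j$ exceeds $A$ on all of $D_t$.

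The function $\varphi$ is the expected loss of a single scenario: at time $t+1$ draw $j$ with probability $\mu_j$, and then follow scenario $j$. In this scenario put $v=\mathbb Ew_{t+1}\in D_t$. If $t=T$, take any $v\in D_T$.

Prefixing the constant pair $(\sigma_t,v)$ gives a scenario from time $t$ in $D_{t-1}$ with expected loss $\varphi(v)>A$. This contradicts $\Phi_{t-1}(v_{t-1})\le A$, or the hypothesis if $t=1$. Finally, (3.3) follows by taking the constant scenario $w_s=v_t$. □

### 3.1 The martingale level bundle method

Let $0<\delta\le1$ and put

$$
\bar\alpha_k=2^{-k}\delta/\beta\quad(k\ge0),\qquad M=3(2\kappa/\delta)^q,\qquad T=\lfloor14\beta N/\delta+3M\rfloor+1 .
$$

A label $\sigma_t$ consists of an array $\lambda^t_{ik}\in[0,\bar\alpha_k]$, with $i\le N$ and $k\ge0$, and a flag that is on or off. Let $t_e$ be the $e$-th time at which the flag is on, or $T$ if there is no such time. The loss is

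$$
\mathcal L=\frac1{4N\delta^2}\sum_{i,k}3^k\Big\|\sum_{t<T}\lambda_{ik}^t(v_{t+1}-v_t)\Big\|^2
+\kappa^{-q}\sum_{t<T}\|v_{t+1}-v_t\|^q
+\kappa^{-q}\sum_{e}\|v_{t_{e+1}}-v_{t_e}\|^q.\tag{3.4}
$$

The series in $k$ converges uniformly, so $\mathcal L$ is continuous and convex in $v$.

In any scenario, each of the three terms has expectation at most 1. For the first, $\lambda^t_{ik}$ is a predictable multiplier of $w_{t+1}-w_t$. Hence the squared norm has expectation at most $4^{-k}\delta^2$, and $\sum_k(3/4)^k=4$. The second is bounded by the definition of $\kappa$. So is the third, because the $t_e$ are stopping times. Lemma 3.1 therefore applies with $A=3$.

The method runs a clock from 0 to 1. Each function $h_i$ has a deadline $s_i$, a rank $k_i$, and a stack of positive numbers called tickets.

**The MLB method**

**Step 0 (Initialization)** Set $D=X$ and $t=0$. Set all $s_i$, all $k_i$ and all residual vectors $R_{ik}$ to zero. All stacks are empty.

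**Step 1 (Starting a visit)** Choose the first $i$ with the smallest deadline. If $s_i=1$, go to Step 5. Otherwise do the following, in order.

- If $\|R_{ik_i}\|^2>(2/3)^{k_i}\delta^2$, increase $k_i$ by one and empty the stack of $i$.
- If the stack of $i$ is empty, set $\alpha=\bar\alpha_{k_i}$. Otherwise remove its top ticket and call it $\alpha$.
- Replace $s_i$ by $\min\{1,s_i+\alpha\}$.

**Step 2 (Computing the trial point)** Increase $t$ by one. For all $j$, set $\lambda^t_{jk}=s_j-\min_ls_l$ if $k=k_j$, and $\lambda^t_{jk}=0$ otherwise. The flag is on exactly when this is the first trial point of the visit. Compute $v_t$ by (3.2) with $D_t=D$. If $t>1$, add $\lambda_{jk}^{t-1}(v_t-v_{t-1})$ to every $R_{jk}$.

**Step 3 (Null step test)** Call $(i,v_t)$. If $h_i(v_t)\le\theta+\delta$, go to Step 4. Otherwise apply (3.1). If $D=\emptyset$, stop and report $\min_XH>\theta$; if not, go to Step 2.

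**Step 4 (Ending the visit)** Let $\rho$ be the distance between the first and last trial points of the visit. If $\rho>\delta$, push $\lceil\rho/\delta\rceil$ tickets of value $\alpha/2$ onto the stack of $i$. Go to Step 1.

**Step 5 (Output)** Let $u_e$ be the first trial point of visit $e$. Let $\tau_e$ be the smallest deadline just before that visit, with $\tau_{e+1}=1$ for the last visit. Return $\bar x=\sum_e(\tau_{e+1}-\tau_e)u_e$.

Three comments may help.

- (i) Without tickets and rank changes, the functions are visited cyclically, about $\beta/\delta$ times each.
- (ii) The loss controls the residuals only on average over $i$. Ranks turn this into a bound for every $i$. Tickets compensate for the displacement caused by null steps during a visit.
- (iii) A visit at rank $k$ has $\alpha\le\bar\alpha_k$, and the smallest deadline never decreases. Hence $0\le\lambda_{jk}^t\le\bar\alpha_k$, and the labels are admissible.

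We write $a_e$ for the last trial point of visit $e$, and $\alpha_e,\rho_e$ for its values of $\alpha,\rho$.

**Lemma 3.2** *Under Assumption 2.1, the MLB method stops after at most $14\beta N/\delta+3M$ calls.*

*Proof* Consider the run up to any call $t\le T$. Apply (3.3) with all later flags off. Each of the three terms of (3.4) is then at most 3.

Every null step that is followed by another trial point forces a move of length at least $\delta$. By the second term, there are at most $3(\kappa/\delta)^q+1\le M$ null steps.

For a completed visit, $\rho_e$ is at most $\|v_{t_{e+1}}-v_{t_e}\|$ plus the length of the step that follows $a_e$, if there is one. Minkowski's inequality and the last two terms give $\sum_e\rho_e^q\le3(2\kappa)^q$. For $\rho>\delta$ we have $\lceil\rho/\delta\rceil\le2(\rho/\delta)^q$. So at most $2M$ tickets are issued, and at most $2M$ visits use one.

When $i$ is chosen in Step 1, its most recent multipliers vanish, because $s_i$ is the smallest deadline. Hence $R_{ik}$ does not change after $i$ leaves rank $k$, and it then satisfies $3^k\|R_{ik}\|^2>2^k\delta^2$. The first term of (3.4) gives $\sum_i(2^{k_i}-1)\le12N$.

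Function $i$ has at most $1+1/\bar\alpha_{k_i}$ visits that use no ticket, where $k_i$ is its current rank. The total number of such visits is at most $N+13N\beta/\delta\le14\beta N/\delta$.

Each call is a null step or ends a visit. Therefore $t\le14\beta N/\delta+3M<T$. In particular, the horizon is never reached. □

**Lemma 3.3** *Under Assumption 2.1, if the MLB method returns $\bar x$, then $\bar x\in X$ and $H(\bar x)\le\theta+28\delta$.*

*Proof* Put $u(s)=u_e$ on $[\tau_e,\tau_{e+1})$, so that $\bar x=\int_0^1u\in X$. Fix $i$, and let $V$ be the set of its visits. The intervals $I_e=[\tau_e,\min\{1,\tau_e+\alpha_e\})$, $e\in V$, partition $[0,1)$.

Let $e\in V$ have rank $k$, and write $I_e=[\tau_e,s')$. Each visit $e'\ge e$ that precedes the next visit to $i$ contributes $(s'-\tau_{e'+1})(u_{e'+1}-u_{e'})$ to $R_{ik}$. The last of these coefficients is zero. By summation by parts, the contributions add up to $\int_{I_e}(u(s)-u_e)\,ds$, which has norm at most $2\bar\alpha_k$.

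Before each visit at rank $k$, the test in Step 1 ensures $\|R_{ik}\|\le(2/3)^{k/2}\delta$. Hence, at the end of the run,

$$
\Big\|\bar x-\sum_{e\in V}|I_e|u_e\Big\|=\Big\|\sum_kR_{ik}\Big\|\le\sum_{k\ge0}\big((2/3)^{k/2}\delta+2\bar\alpha_k\big)\le10\delta.\tag{3.5}
$$

Next we bound the total value $W$ of the tickets issued to $i$. The tickets that are used have total value at most $1+\bar\alpha_0\le2$.

New tickets are strictly smaller than all tickets remaining in the stack. So tickets of equal value in the stack come from a single visit, and there are at most $\lceil2/\delta\rceil\le3/\delta$ of them. At rank $k$ the possible values are $\bar\alpha_k/2,\bar\alpha_k/4,\dots$. The stack thus has total value at most $3\bar\alpha_k/\delta\le3\cdot2^{-k}$. It is abandoned at most once per rank, counting the end of the run. Hence $W\le2+6=8$.

A visit with $\rho_e>\delta$ issues tickets of total value at least $\alpha_e\rho_e/(2\delta)$. Therefore

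$$
\sum_{e\in V}|I_e|\,\|a_e-u_e\|\le\delta+2\delta W\le17\delta.\tag{3.6}
$$

The point $y=\sum_{e\in V}|I_e|a_e$ satisfies $h_i(y)\le\theta+\delta$ by quasiconvexity. By (3.5) and (3.6), $\|\bar x-y\|\le27\delta$. The Lipschitz condition completes the proof. □

**Theorem 3.1** *For every finite-dimensional normed space $Y$, $q\ge2$, $N\ge1$ and $0<\varepsilon\le1$,*

$$
\mathrm{Comp}(Y;N,\varepsilon)\le C\,\frac{\beta(Y)N}{\varepsilon}+\Big(\frac{C\kappa_q(Y)}{\varepsilon}\Big)^q.\tag{3.7}
$$

*Proof* By Lemmas 3.2 and 3.3, a level test with accuracy $\varepsilon'\le1$ costs at most $392\beta N/\varepsilon'+9(56\kappa/\varepsilon')^q$ calls.

Evaluate $H$ at any $x^0\in X$. Then $\min_XH\in[H(x^0)-2,H(x^0)]$. Suppose we have such an interval $[l,l+w]$ and a point of value at most $l+w$. Run the test with level $l+w/3$ and accuracy $w/3$. Either outcome gives an interval of length $2w/3$ with the same two properties. Stop when $w\le\varepsilon$.

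The accuracies form a geometric sequence with ratio $2/3$, and all exceed $\varepsilon/3$. Summing the costs gives (3.7). □

**Corollary 3.1** *Suppose that (MOP) is feasible and that its data satisfy Assumption 2.1. Let $x^0\in X$ be arbitrary. With $O(\log(2/\varepsilon))$ times the number of calls in (3.7), one finds $\bar x\in X$ such that $c_j(\bar x)\le\varepsilon$ for all $j$, and no feasible $y$ satisfies $f_i(y)<f_i(\bar x)-\varepsilon$ for all $i$.*

*Proof* Let $s^*\in[-2,2]$ be the minimum of $\max_i(f_i(y)-f_i(x^0))$ over the feasible set. Apply the level test, with level 0 and accuracy $\varepsilon/2$, to the functions $f_i-f_i(x^0)-s$ and $c_j$. It either returns a point or proves $s^*>s$. For $s=2$ it returns a point.

Bisection on $[-2,2]$ therefore gives a returned point $\bar x$ for some $s\le s^*+\varepsilon/2$. Then $c_j(\bar x)\le\varepsilon/2$ and $f_i(\bar x)-f_i(x^0)\le s^*+\varepsilon$ for all $i,j$. A feasible $y$ as in the statement would contradict the definition of $s^*$. □

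### 3.2 The stratified martingale level bundle method

When $N$ is large, $\beta$ can be replaced by $b=\beta_r^+(Y)$, for any $1<r<\infty$. The second method gives different functions different timetables, so that every timetable occurs equally often. The method is deterministic; probabilities over timetables serve only to count functions.

Let $0<\delta<1/3$. In this subsection put

$$
B=\lceil b/\delta\rceil,\qquad M=2(\kappa/\delta)^q+1,\qquad\bar k=\lceil\log_2(8M)\rceil,\qquad T=4^{\bar k}B .
$$

For $0\le k<\bar k$, divide $\{1,\dots,T\}$ into $2^kB$ consecutive *$k$-blocks* of equal length. The $\bar k$-blocks are the single times.

For $k<\bar k$, a *$k$-pattern* $\pi$ selects one time $\pi(I)$ in each $k$-block $I$. Let $\bar v_I$ be the mean of $v_t$ over $I$. With the $k$-blocks $I_1,I_2,\dots$ in their natural order, define

$$
\Delta_k(\pi;v)=\frac{2^{-k}}B\max_j\Big\|\sum_{l\le j}\big(v_{\pi(I_l)}-\bar v_{I_l}\big)\Big\| .
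$$

No labels are needed. With $\mathbb E_\pi$ denoting the uniform average over $k$-patterns, the loss is

$$
\mathcal L(v)=\kappa^{-q}\sum_{t<T}\|v_{t+1}-v_t\|^q+\frac1{8\delta}\sum_{k<\bar k}(3/2)^k\,\mathbb E_\pi\Delta_k(\pi;v).\tag{3.8}
$$

**Lemma 3.4** *Every $X$-valued martingale $w$ satisfies $\mathbb E\mathcal L(w)\le2$.*

*Proof* Let $\pi,\pi'$ be independent uniform $k$-patterns, independent of $w$. Let $t_l^-\le t_l^+$ be the two times that they select in $I_l$. Given $w$, the vectors $w_{\pi(I_l)}-w_{\pi'(I_l)}$ are independent and symmetric. Jensen's inequality and Lévy's maximal inequality give

$$
\mathbb E\Delta_k(\pi;w)\le\frac{2^{1-k}}B\,\mathbb E\Big\|\sum_l\chi_l\big(w_{t_l^+}-w_{t_l^-}\big)\Big\| .
$$

For fixed $\pi,\pi'$, the vectors in this sum are some of the differences of the martingale $w_{t_1^-},w_{t_1^+},w_{t_2^-},\dots$. Adding the other differences, with their own random signs, does not decrease the expected norm. So the last expectation is at most $b$, and $\mathbb E\Delta_k\le2^{1-k}\delta$. Each of the two terms of (3.8) therefore has expectation at most 1. □

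A *timetable* is a tuple $(\pi^0,\dots,\pi^{\bar k-1})$, where $\pi^k$ is a $k$-pattern. Let $N_0$ be the number of timetables.

**The SMLB method**

**Step 0 (Initialization)** Duplicate functions until their number $N'<N+N_0$ is a multiple of $N_0$. Assign each timetable to $N'/N_0$ functions. Give every function rank 0, and set $D=X$. For $t=1,\dots,T$, perform Steps 1–3.

**Step 1 (Computing the trial point)** Compute $v_t$ by (3.2), with the loss (3.8) and $D_t=D$.

**Step 2 (Null step test)** Call at $v_t$ every function of rank $\bar k$, and every function of rank $k<\bar k$ whose $k$-pattern selects $t$. If some value exceeds $\theta+\delta$, call $t$ a *null time* and apply (3.1) for one such function. If $D=\emptyset$, stop and report $\min_XH>\theta$.

**Step 3 (Updating the ranks)** Consider each function of rank $k<\bar k$ for which $t$ ends a $k$-block. Raise its rank by one if its call in that block occurred at a null time, or if

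$$
\frac{2^{-k}}B\Big\|\sum_I\big(v_{\pi^k(I)}-\bar v_I\big)\Big\|>256\,(2/3)^k\delta .
$$

The sum is over the blocks that the function has spent at rank $k$.

**Step 4 (Output)** Return $\bar x=T^{-1}\sum_tv_t$.

**Theorem 3.2** *Let $Y$ be a finite-dimensional normed space with $\kappa_q(Y)\le\kappa$, and let $1<r<\infty$ and $0<\varepsilon\le1$. There is a number $N_1$, depending only on $\varepsilon$, $q$, $\kappa$ and $\beta_r^+(Y)$, such that for all $N$,*

$$
\mathrm{Comp}(Y;N,\varepsilon)\le C\,\beta_r^+(Y)\,\frac{N+N_1}{\varepsilon}.
$$

*Proof* We first count the calls of the SMLB method. If it stops early, extend the sequence $v$ by repeating its last point. Lemmas 3.1 and 3.4 give $\mathcal L(v)\le2$. Hence there are at most $M$ null times, and $\mathbb E_\pi\Delta_k(\pi;v)\le16(2/3)^k\delta$.

For this completed run, call a $k$-pattern *bad* if it selects a null time or if $\Delta_k(\pi;v)>128(2/3)^k\delta$. For $k<\bar k$, every $k$-block has length at least $2^{\bar k}\ge8M$. By the union bound and Markov's inequality, at most a quarter of the $k$-patterns are bad.

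A function leaves rank $k$ only if its $k$-pattern is bad. Since all timetables occur equally often, at most $4^{-k}N'$ functions reach rank $k$. The number of calls is therefore at most

$$
\sum_{k<\bar k}4^{-k}N'\,2^kB+4^{-\bar k}N'T\le3BN'\le\frac{6b(N+N_0)}{\delta}.
$$

Now suppose that $\bar x$ is returned, and fix $i$. The blocks that $h_i$ spends at its successive ranks partition $\{1,\dots,T\}$, and it is called once in each. Give the point called in block $I$ the weight $|I|/T$, and let $y$ be the resulting convex combination. Blocks of rank $\bar k$ contribute nothing to $y-\bar x$. By Step 3 and $1/B\le\delta$,

$$
\|y-\bar x\|\le\sum_{k<\bar k}\big(256(2/3)^k\delta+2^{1-k}/B\big)\le772\delta .
$$

At each rank $k<\bar k$, the function is called at no more than one null time. So null times have total weight at most $2/B+M/T\le3\delta<1$ in $y$. Deleting them and renormalizing moves $y$ by at most $6\delta$. The new point has value at most $\theta+\delta$ by quasiconvexity. Thus $H(\bar x)\le\theta+779\delta$.

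Taking $\delta=\varepsilon'/779$ gives a level test with accuracy $\varepsilon'$. The interval reduction in the proof of Theorem 3.1 finishes the argument, with $N_1$ the largest of the finitely many values of $N_0$ that occur. □

The number $N_1$ is exponentially large. Theorem 3.2 serves to identify the coefficient of $N$, while Theorem 3.1 is the useful bound for moderate $N$.

## 4 Lower bounds and examples

Let $E$ be a finite-dimensional normed space and $1<r<\infty$. Write $\ell_r^n(E)$ for $E^n$ with the norm $(\sum_j\|x_j\|^r)^{1/r}$. Fix $0<b<\beta_r^+(E)$. We turn a martingale that witnesses this inequality into a hard convex instance.

There are a finite alphabet $\mathcal A$ with at least two letters, carrying the uniform measure, and maps $\phi_l:\mathcal A^l\to E$, $l=1,\dots,L$, each of mean zero in its last variable, such that

$$
\Big\|\sum_l\phi_l\Big\|_{L^r}=\frac12,\qquad\Big\|\sum_l\chi_l\phi_l\Big\|_{L^r}\ge\frac b2 .
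$$

To obtain them, take a martingale for which the ratio of these two norms exceeds $b$. Perturb the probabilities to rational ones, keeping the filtration and the terminal variable. Multiply by an independent sign revealed at time 1, so that the mean is zero. Then generate each transition by a uniform letter, and rescale.

The seminorm $\Gamma(a)=\|\sum_l\chi_la_l\phi_l\|_{L^r}$ on $\mathbb R^L$ is invariant under changes of sign. A supporting functional at $(1,\dots,1)$ therefore gives numbers $\gamma_l\ge0$ with

$$
\Gamma(a)\ge\sum_l\gamma_l|a_l|,\qquad\sum_l\gamma_l\ge b/2.\tag{4.1}
$$

Let $\varepsilon\le\varepsilon_0:=\min\{1/16,\ b/(800L)\}$ and $\Lambda=1/(200\varepsilon)$. Take consecutive integer intervals $W_1,\dots,W_L$ with $|W_l|=\lfloor\Lambda\gamma_l\rfloor+1$ and union $\{1,\dots,K\}$. Call $k$ a *stop* if $k$ and $k+1$ lie in the same interval. The number of stops is

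$$
P=\sum_l\lfloor\Lambda\gamma_l\rfloor\ge\Lambda b/2-L\ge\frac b{800\varepsilon}.\tag{4.2}
$$

For a large integer $J$, let $\Omega=W_1\times\dots\times W_L\times\mathcal A^J$ carry the uniform measure. Its points are written $(\tau_1,\dots,\tau_L,\zeta_1,\dots,\zeta_J)$. The space $Y=L^r(\Omega;E)$ is isometric to $\ell_r^{|\Omega|}(E)$. Let $\Pi_j$ be the conditional expectation given $\tau,\zeta_1,\dots,\zeta_j$. It is a contraction on $Y$.

For indices $j_1<\dots<j_{K+1}$ define

$$
e_k=\mathbf 1_{\{\tau_l=k\}}\,\phi_l(\zeta_{j_{\tau_1}},\dots,\zeta_{j_{\tau_l}})\quad(k\in W_l),\qquad e_{K+1}=\psi(\zeta_{j_{K+1}}),
$$

where $\psi:\mathcal A\to E$ has mean zero and $L^r$-norm $1/2$. Put $z_k=e_1+\dots+e_k$.

The vector $e_k$ is determined by $j_1,\dots,j_k$. Moreover, $\Pi_je_k=e_k$ for $j\ge j_k$, and $\Pi_je_k=0$ for $j<j_k$. Conditioning on $\tau$ gives, for real $a_1,\dots,a_K$,

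$$
\Big\|\sum_{k\le K}a_ke_k\Big\|^r=\mathbb E_\tau\Big\|\sum_la_{\tau_l}\phi_l\Big\|_{L^r}^r.\tag{4.3}
$$

In particular, $\|z_K\|=1/2$ and $\|z_{K+1}\|\le1$.

**Lemma 4.1** *For all real $a_1,\dots,a_K$,*

$$
\Big\|\sum_{k\le K}a_ke_k\Big\|\ge\frac1{8\Lambda}\sum_{k\ \mathrm{stop}}|a_k-a_{k+1}| .
$$

*Proof* Let $\tau'$ be an independent copy of $\tau$. The variables $a_{\tau_l}-a_{\tau_l'}$ are independent and symmetric. By (4.3), the triangle inequality and (4.1),

$$
2\Big\|\sum_ka_ke_k\Big\|\ge\Big(\mathbb E\,\Gamma\big((a_{\tau_l}-a_{\tau'_l})_l\big)^r\Big)^{1/r}\ge\sum_l\gamma_l\,\mathbb E|a_{\tau_l}-a_{\tau_l'}| .
$$

For every real $s$, the sum of $|a_k-a_{k+1}|$ over the stops in $W_l$ is at most $2\sum_{k\in W_l}|a_k-s|$. Averaging over $s=a_{\tau'_l}$ bounds it by $2|W_l|\,\mathbb E|a_{\tau_l}-a_{\tau_l'}|$. If $W_l$ contains a stop, then $|W_l|\le2\Lambda\gamma_l$. The claim follows. □

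**Theorem 4.1** *Let $E$ be a finite-dimensional normed space, $1<r<\infty$ and $0<b<\beta_r^+(E)$. There is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $N\ge2$, some $n$ satisfies*

$$
\mathrm{Comp}(\ell_r^n(E);N,\varepsilon)\ge\frac{bN}{2400\,\varepsilon}.
$$

*This holds already for convex functions, with $X$ the unit ball.*

*Proof* Put $T=P\lfloor N/2\rfloor$ and $\eta=\varepsilon/(T+2)$. By (4.2), $T\ge bN/(2400\varepsilon)$. Suppose that a method succeeds with $T$ calls $(i_t,x_t)$, adding dummy calls if necessary.

Split the calls into $P$ consecutive groups of size $\lfloor N/2\rfloor$, and attach the groups to the stops in increasing order. Let $k(t)$ be the stop attached to call $t$, and put $S_i=\{k(t)\mid i_t=i\}$. Each stop belongs to at most $N/2$ of the sets $S_i$.

*Choice of the indices.* We maintain an integer interval $[o,o']$, initially $[0,J]$, and shrink it by two operations.

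- To *fix* the next index, set $j_k=o+1$ and replace $o$ by $o+1$.
- To *screen* a point $x$ of the unit ball, pass to a subinterval on which $\|\Pi_{o'}x-\Pi_ox\|<\eta$.

Screening is possible while reducing the length by a bounded factor. Indeed, let $q=\max\{2,r\}$. Theorem 2.1(ii), applied to the coordinates of $E$, gives

$$
\sum_g\|\Pi_{o_g}x-\Pi_{o_{g-1}}x\|^q\le A(E,r)
$$

for every increasing sequence $(o_g)$. For $r<2$ this also uses Minkowski's inequality. So among more than $A(E,r)\eta^{-q}$ consecutive subintervals of equal length, one is suitable. We choose $J$ in advance, large enough for $K+1$ fixings and $T+1$ screenings.

Before answering call $t$, fix all remaining $j_k$ with $k\le k(t)$, and then screen $x_t$. Denote the resulting interval by $[o_t,o_t']$.

When the method returns $\bar x$, fix the remaining indices up to $j_K$, screen $\bar x$, and then fix $j_{K+1}$. Put $o_{T+1}=j_{K+1}$ and $k(T+1)=K+1$. By construction, $\Pi_{o_t}z_k=z_{\min\{k,k(t)\}}$ for all $t\le T+1$.

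*The instance.* Define

$$
G_i=\operatorname{conv}\{z_k\mid k\in S_i\cup\{K+1\}\},\qquad
h_{it}(x)=\operatorname{dist}(\Pi_{o_t}x,\Pi_{o_t}G_i)-t\eta,\qquad
h_i=\max_{t\le T+1}h_{it}.
$$

The functions $h_i$ are convex and 1-Lipschitz, and $H(z_{K+1})\le0$.

The set $\Pi_{o_t}G_i$ is the convex hull of $z_{k(t)}$ and the points $z_k$ with $k\in S_i$, $k<k(t)$. So $h_{it}$ is known when call $t$ has to be answered. We answer with the value and a subgradient of $\max_{s\le t}h_{i_ts}$ at $x_t$.

These answers are correct for the final functions. Let $i=i_t$ and $s>t$. Since $k(t)\in S_i$, we have $\Pi_{o_t}G_i\subseteq\Pi_{o_s}G_i$. Since $o_t\le o_s\le o_t'$, we also have

$$
\|\Pi_{o_s}x_t-\Pi_{o_t}x_t\|=\|\Pi_{o_s}(\Pi_{o_t'}-\Pi_{o_t})x_t\|<\eta .
$$

Hence $h_{is}(x_t)<h_{it}(x_t)$. The later pieces are therefore inactive in a neighborhood of $x_t$.

*The output.* Success means $H(\bar x)\le\varepsilon$. Put $\Pi=\Pi_{j_{K+1}-1}$ and $\bar y=\Pi\bar x$. The piece $h_{i,T+1}$ and the last screening give

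$$
\operatorname{dist}(\bar y,G_i)\le\varepsilon+(T+2)\eta=2\varepsilon .
$$

Choose $y_i=\sum_k\mu_i(k)z_k$ with $\|y_i-\bar y\|\le2\varepsilon$, where $\mu_i$ is a probability measure on $S_i\cup\{K+1\}$. Since $(\mathrm{Id}-\Pi)(y_i-\bar y)=\mu_i(K+1)e_{K+1}$, we get $\mu_i(K+1)\le8\varepsilon\le1/2$.

Write $\Pi(y_1-y_i)=\sum_{k\le K}a_ke_k$. Then $a_k-a_{k+1}=\mu_1(k)-\mu_i(k)$ at every stop $k$. Lemma 4.1 gives

$$
4\varepsilon\ge\frac1{8\Lambda}\sum_{k\ \mathrm{stop},\ k\notin S_i}\mu_1(k).
$$

Now average over $i$. Each stop is missing from at least half of the sets $S_i$, and $\mu_1$ gives the stops total mass at least $1/2$. Thus $4\varepsilon\ge1/(32\Lambda)=6.25\,\varepsilon$, a contradiction. □

Define the dimension-free number of passes by

$$
\mathrm{Pass}_{E,r}(\varepsilon)=\limsup_{N\to\infty}\ \sup_n\ \frac{\mathrm{Comp}(\ell_r^n(E);N,\varepsilon)}N .
$$

**Theorem 4.2** *For every finite-dimensional normed space $E$ and every $1<r<\infty$,*

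$$
\frac{\beta_r^+(E)}{2400}\le\liminf_{\varepsilon\to0}\ \varepsilon\,\mathrm{Pass}_{E,r}(\varepsilon)\le\sup_{0<\varepsilon\le1}\varepsilon\,\mathrm{Pass}_{E,r}(\varepsilon)\le C\beta_r^+(E).
$$

*Proof* The lower bound follows from Theorem 4.1 by letting $b$ increase to $\beta_r^+(E)$.

For the upper bound, summing $r$-th powers over the $n$ components shows that $\beta_r^+(\ell_r^n(E))=\beta_r^+(E)$. The space $\ell_r^n(E)$ is isomorphic to $\ell_r^{n\dim E}$ with a constant independent of $n$. By Theorem 2.1(i), its constant $\kappa_{\max\{2,r\}}$ is bounded independently of $n$. So Theorem 3.2 applies with the same $N_1$ for all $n$. □

**Example 1** Let $1<r<\infty$, and let $Y_n$ be $\ell_r^n$ or $S_r^n$. For all $N$ and all $\varepsilon$ below a threshold depending only on $r$,

$$
\sup_n\mathrm{Comp}(Y_n;N,\varepsilon)\asymp\frac N\varepsilon+\varepsilon^{-\max\{2,r\}},
$$

with constants depending only on $r$.

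The upper bound follows from Theorems 2.1 and 3.1. For $\ell_r^n$, the first term of the lower bound is Theorem 4.1 with $E=\mathbb R$. The second is the classical bound for one convex function [13]. Both transfer to $S_r^n$ by composing with the projection onto the diagonal, which is a contraction.

For $1<r\le2$, Khintchine's inequality and Theorem 2.1(ii) give $\beta_r^+(\mathbb R)\asymp1/(r-1)$ with absolute constants. Hence $\mathrm{Pass}_{\mathbb R,r}(\varepsilon)$ is of order $1/((r-1)\varepsilon)$ as $\varepsilon\to0$, although $\kappa_2(\ell_r^n)\le C(r-1)^{-1/2}$.

**Example 2** Let $Y$ be $\ell_1^n$ or the nuclear norm space $S_1^n$, with $n\ge3$. This covers problems on the simplex and on the positive semidefinite matrices of trace one. The norm is within a factor $e$ of the corresponding $r$-norm for $r=1+1/\ln n$. So $\beta(Y)$ and $\kappa_2(Y)^2$ are at most $C\ln n$, and

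$$
\mathrm{Comp}(Y;N,\varepsilon)\le C\Big(\frac N\varepsilon+\frac1{\varepsilon^2}\Big)\ln n .
$$

**Example 3** A Banach space $Z$ has the property UMD$^+$ if $\beta_2^+(Z)<\infty$. This constant is the supremum of $\beta_2^+(E)$ over the finite-dimensional subspaces $E\subseteq Z$. By Theorem 4.2, *$Z$ is UMD$^+$ if and only if there is a constant $A$ such that $\mathrm{Pass}_{E,2}(\varepsilon)\le A/\varepsilon$ for all these $E$ and all $\varepsilon\le1$.*

This property can fail for uniformly convex spaces. For differences $d_t$ and $d_t^*$ of martingales in $Z$ and $Z^*$ on the same filtration, and for fixed signs $a_t$,

$$
\mathbb E\Big\langle\sum_td_t^*,\sum_ta_td_t\Big\rangle=\mathbb E\Big\langle\sum_t\chi_td_t^*,\sum_t\chi_ta_td_t\Big\rangle .
$$

This gives the known fact [7] that $Z$ is UMD whenever both $Z$ and $Z^*$ are UMD$^+$. There are superreflexive spaces that are not UMD [15]. Superreflexivity passes to duals and allows a uniformly convex renorming [15]. So some uniformly convex $Z$ is not UMD$^+$.

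For this $Z$, the space $\ell_2(Z)$ is uniformly convex and hence has a finite martingale cotype $q$ [15]. All the spaces $\ell_2^n(E)$ with $E\subseteq Z$ then have uniformly bounded $\kappa_q$. Nevertheless, no bound $AN/\varepsilon+g(\varepsilon)$ holds for all of them.

## 5 Conclusion

We have given two deterministic infeasible level bundle methods for Lipschitz $f^\circ$-pseudoconvex multi-objective problems. Their analysis separates two roles of the norm. Martingale cotype bounds the number of null steps, and the unconditionality of martingale differences bounds the number of passes. On high-dimensional $\ell_r$-sums, for large $N$ and small $\varepsilon$, the randomized UMD constant determines the number of passes up to absolute constant factors.

Two questions are not settled here. The first is whether $\beta$ can be replaced by $\beta_2^+$ in Theorem 3.1 without enlarging the additive term. The second is whether the subproblem (3.2) can be replaced by an efficiently solvable one for the standard norms.
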